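\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ux}{\underline{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Random Access G-Network with Any Number of Users:\\ Stability Conditions, Explicit Regions, and Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
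\maketitle

\begin{abstract}
We study the stability of a slotted ALOHA network with negative and triggering signals and any number $N$ of users. Dimitriou and Pappas treated the case $N=2$. For stationary ergodic arrivals we give an implicit criterion that is exact up to the boundary. Our main result makes it explicit up to a quantified error. Let $p_i$ be the probability that user $i$, when backlogged, attempts or has a signal in a slot, and let $\delta=\max_i p_i$. Suppose that $\sum_i p_i$ is bounded, that triggered packets are spread among the users, and that the users have independent arrival processes. Then the stability region lies between two regions defined by fixed-point equations, up to an error $O(\delta^{1/3})p_i$ in the $i$th arrival rate. The bound is uniform in $N$ and in the arrival processes, and needs only finite means. The two regions coincide in several cases, including ALOHA without signals. Under a contraction condition they coincide and the error is $O(\delta)p_i$, and this order is optimal. Examples with negative signals show that, in general, neither region can replace the other.
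\end{abstract}

\section{Introduction}
This paper concerns a buffered slotted ALOHA system in which signals delete packets or move them from one buffer to another. Dimitriou and Pappas introduced this model, the Random Access G-network, and found its stability region for two users \cite[Theorem 3.1]{DP}. Their argument saturates one user, so that the other becomes a single queue with a known probability of being empty. With three or more users, saturating one of them leaves several interacting queues. The joint law of these queues is unknown, and it depends on more than the arrival rates.

Our aim is to extend the two-user theorem to $N$ users while keeping its two useful features: the region is explicit, and it involves the arrivals only through their rates. This can be done only up to an error, and most of the paper is devoted to bounding that error.

\subsection{Related Work}
\paragraph{G-Networks:} Negative customers and triggered movement are due to Gelenbe \cite{G1,G2}. We know of no stability result for the Random Access G-network with more than two users.

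\paragraph{Stability of Random Access Networks:} Without signals, the two-user region goes back to Tsybakov and Mikhailov \cite{TM} and to Rao and Ephremides \cite{RE}. For $N$ users, Szpankowski \cite{Sz} gave an exact criterion in terms of unknown stationary probabilities. Borst, Jonckheere and Leskel\"a \cite{BJL} extended it to monotone parallel queues. Explicit bounds appear in \cite{RE,LE}. Anantharam \cite{An} found the union of the regions over all transmission probabilities for one correlated arrival law.

The closest earlier result is that of Bordenave, McDonald and Proutiere \cite[Theorem 1]{BMP}. For ALOHA without signals, they prove that the region obtained by treating the queues as independent becomes exact as $N\to\infty$. Their theorem gives no rate of convergence. It is stated for finitely many classes of users, for finite-state Markov-modulated arrivals on two prescribed time scales, and for transmission probabilities with sum at most one. They also discuss ways of relaxing the last condition. Fixed-point equations for the service rates are likewise the basis of Dai's framework \cite{Dai}, and traffic equations with saturated nodes appear in \cite{GM}. We claim no novelty for such equations, or for the fact that random access systems can be bistable \cite{CH}.

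\paragraph{Accuracy of Mean-Field Models:} Errors of order $1/N$ for heterogeneous Markovian population models are obtained in \cite{AG} over finite horizons, and in \cite{Y1,Y2} in steady state. Our proof uses the familiar idea of comparing two generators along the semigroup of the simpler model. Here the comparison has to be uniform over unbounded queues that may be critical or overloaded, and whose input need not be Markovian.

\subsection{Contributions}
\subsubsection{Stability Conditions}
Theorem \ref{thm:exact} decides stability, up to the boundary, for every $N$, every routing of the triggered packets and every stationary ergodic arrival process. It adapts the saturation method of \cite{RE,Sz,BJL} and is implicit for $N\ge3$. We then define two explicit regions $\R^-\subseteq\R^+$. For $N=2$ both are the region of \cite{DP}. They also coincide in three further cases (Proposition \ref{prop:equal}). Without signals they are given by $N$ inequalities in closed form.

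\subsubsection{Error Analysis}
The main results are Theorems \ref{thm:main} and \ref{thm:sharp}. They assume independent sources, a bounded total activity $\sum_ip_i$, and spread routing (Assumption $\mathrm{A}(K)$ in Section \ref{sec:prelim}). The first shows that $\R^-$ and $\R^+$ are inner and outer bounds up to an error $O(\delta^{1/3})p_i$ in the $i$th rate. The second reduces the error to $O(\delta)p_i$ under a Lipschitz condition on the fixed points, which follows from an explicit contraction condition. Even without signals this strengthens the theorem of \cite{BMP}: there is a rate, all users may be different, the transmission probabilities may have any bounded sum, and the bound is uniform over the laws of the independent sources. Theorem \ref{thm:examples} shows that the order $\delta$ is optimal and that, with negative signals, both regions are needed.

These bounds are informative when $\delta$ is small. We do not obtain an exact closed form for a fixed $N\ge3$, and we do not know whether the exponent $1/3$ is optimal.

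Section \ref{sec:model} describes the model, and Section \ref{sec:stab} gives the stability conditions and the regions. Section \ref{sec:prelim} proves a comparison inequality, from which Section \ref{sec:main} derives the error bounds. Section \ref{sec:sym} contains the examples, and Section \ref{sec:con} concludes.

\section{The Mathematical Model}\label{sec:model}
There are $N$ users with infinite buffers. In every slot, user $i$ draws a \emph{mark}, independently of all other marks and of the arrivals. The mark is
\begin{itemize}
\item a \emph{signal}, with probability $s_i\in[0,1)$;
\item an \emph{attempt}, with probability $a_i=(1-s_i)\alpha_i$, where $0<\alpha_i<1$;
\item \emph{silent}, with probability $1-p_i$, where $p_i=s_i+a_i$.
\end{itemize}
The mark of an empty user has no effect. A signal at a non-empty user $i$ moves one packet to user $j$ with probability $r_{ij}$, where $r_{ii}=0$. It deletes the packet with probability $l_i^-=1-l_i^+$, where $l_i^+=\sum_jr_{ij}$. An attempt succeeds if and only if all other non-empty users are silent. We write
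\[
\delta=\max_ip_i,\qquad \sigma=\sum_ip_i,\qquad \|v\|=\sum_ip_i|v_i|.
\]

At the end of slot $n$, user $i$ receives $A_i(n)$ new packets. The vector process $(A(n))_{n\in\mathbb Z}$ is stationary and ergodic, with $\lambda_i=\E A_i(0)\in(0,\infty)$. For $N=2$ and i.i.d.\ arrivals this is the model of \cite{DP}.

Let $D_i(n)=1$ if the mark of user $i$ is a signal, or if it is an attempt and all other non-empty users are silent. Let $D_i(n)=0$ otherwise. Let $I_i(n)$ be the number of packets moved to user $i$. The queue lengths satisfy
\begin{equation}\label{eq:rec}
Q_i(n+1)=(Q_i(n)-D_i(n))^++I_i(n)+A_i(n).
\end{equation}
Put $B_i(q)=\one\{q_i>0\}$, and for $x\in[0,1]^N$ put
\begin{equation}\label{eq:F}
\begin{aligned}
T_i(x)&=\prod_{j\ne i}(1-p_jx_j), &\qquad \mu_i(x)&=s_i+a_iT_i(x),\\
\eta_i(x)&=\sum_jx_js_jr_{ji}, & F_i(x)&=x_i\mu_i(x)-\eta_i(x).
\end{aligned}
\end{equation}
In state $q$, the means of $D_i$ and $I_i$ are $\mu_i(B(q))$ and $\eta_i(B(q))$. Thus $F_i(B(q))$ is the mean net outflow of queue $i$, apart from external arrivals. Note that $F_i$ is affine in each coordinate and nonincreasing in $x_j$ for $j\ne i$.

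\section{Stability Conditions and Explicit Regions}\label{sec:stab}
We allow infinite queues, which remain infinite. Since $D_i$ is nonincreasing and $I_i$ is nondecreasing in the state, the recursion \eqref{eq:rec} is monotone. For a set $S$ of users, let $Q^S(n)$ be the solution that starts at time $0$ with infinite queues in $S$ and empty queues elsewhere.

Following Loynes \cite{Lo}, move the starting time to $-\infty$. The solutions increase to a stationary ergodic solution $\widehat Q^S$, which is the smallest solution on $\mathbb Z$ that is infinite on $S$. By ergodicity, each of its coordinates is a.s.\ finite or a.s.\ infinite. The law of $B(Q^S(n))$ converges to that of $B^S:=B(\widehat Q^S(0))$.

\begin{definition}
The network is \emph{stable} if $\widehat Q^\emptyset$ is finite, that is, if the queue lengths of the initially empty network converge in law to a proper distribution.
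\end{definition}

For $i\notin S$ we have the flow relation
\begin{equation}\label{eq:flow}
\E F_i(B^S)\le\lambda_i,\qquad\text{with equality if $\widehat Q^S_i$ is finite.}
\end{equation}
The inequality holds because $\E Q_i^S(n)$ is nondecreasing in $n$. The equality holds because the integrable increments of a finite stationary process have mean zero. For $k\in S$, let $m_k(S)=\E F_k(B^S)$ be the net rate at which user $k$ is served when $S$ is saturated.

\begin{theorem}[Stability Conditions]\label{thm:exact}
Let $\Gamma=\min_{S\ne\emptyset}\max_{k\in S}\,(m_k(S)-\lambda_k)$. The network is stable if $\Gamma>0$ and unstable if $\Gamma<0$. If each arriving packet is retained independently with probability $\vartheta\in(0,1]$, then $\Gamma$ is strictly decreasing in $\vartheta$, so at most one value of $\vartheta$ is left undecided.
\end{theorem}

\begin{proof}
Suppose that the network is unstable, and let $S\neq\emptyset$ be the set of infinite coordinates of $\widehat Q^\emptyset$. Then $\widehat Q^\emptyset=\widehat Q^S$, by the minimality of both. Relation \eqref{eq:flow} for the empty set gives $m_k(S)\le\lambda_k$ for all $k\in S$. Hence $\Gamma\le0$.

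Now suppose that $\lambda_k>m_k(S)$ for all $k$ in some $S\ne\emptyset$. Fix $j$ such that $\lambda_k>\E F_k(B(Q^S(j)))$ for all $k\in S$. For $n\ge j$, the state $Q^S(n)$ dominates the state obtained from the same initial condition imposed at time $n-j$. So from time $j$ on, the net input $A_k+I_k-D_k$ in $Q^S$ is bounded below by a stationary ergodic sequence with positive mean, and its partial sums tend to $+\infty$ a.s. Choose $M$ such that, with probability at least $3/4$, these sums stay above $-M$ for all $k\in S$. On this event, the network started with $M$ packets at each user of $S$ and none elsewhere has the same non-empty queues as $Q^S$ at all times, and it diverges.

Choose $n_0$ such that, with probability at least $3/4$, every user receives at least $M$ packets in slots $0,\dots,n_0-1$. This event and the previous one, shifted to time $n_0$, occur together with probability at least $1/2$. Neither involves the marks of slots $0,\dots,n_0-1$, which are all silent with positive probability. By monotonicity, $Q^\emptyset(n)$ diverges with positive probability, so the network is unstable.

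Finally, a monotone coupling shows that $m_k(S)$ is nonincreasing in $\vartheta$ for $k\in S$, while the arrival rate $\vartheta\lambda_k$ is strictly increasing.
\end{proof}

To obtain explicit conditions, we replace $B^S$ by a vector with independent coordinates. For any $\lambda\in\mathbb R^N$, define a map $\Psi^S_\lambda$ of $[0,1]^N$ into itself by
\begin{equation}\label{eq:Psi}
\Psi^S_{\lambda,i}(x)=1\quad(i\in S),\qquad
\Psi^S_{\lambda,i}(x)=\min\Big\{1,\frac{(\lambda_i+\eta_i(x))^+}{\mu_i(x)}\Big\}\quad(i\notin S).
\end{equation}
It is continuous, and nondecreasing in $x$, $\lambda$ and $S$. Its iterates from $\mathbf 0$ and from $\one$ converge to its least fixed point $\ux^S(\lambda)$ and its greatest fixed point $\ox^S(\lambda)$. If $x\le\Psi^S_\lambda(x)$ then $x\le\ox^S(\lambda)$, and if $x\ge\Psi^S_\lambda(x)$ then $x\ge\ux^S(\lambda)$. For $i\notin S$,
\begin{equation}\label{eq:subsup}
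\begin{aligned}
x_i\le\Psi^S_{\lambda,i}(x)&\iff x_i=0\ \text{ or }\ F_i(x)\le\lambda_i,\\
x_i\ge\Psi^S_{\lambda,i}(x)&\iff x_i=1\ \text{ or }\ F_i(x)\ge\lambda_i.
\end{aligned}
\end{equation}

\begin{definition}
The \emph{inner} and \emph{outer regions} are
\begin{align*}
\R^-&=\{\lambda\in\mathbb R^N:\text{ every $S\ne\emptyset$ contains a $k$ with }\lambda_k<F_k(\ox^S(\lambda))\},\\
\R^+&=\{\lambda\in\mathbb R^N:\text{ every $S\ne\emptyset$ contains a $k$ with }\lambda_k<F_k(\ux^S(\lambda))\}.
\end{align*}
\end{definition}

By the monotonicity of $F_k$ we have $\R^-\subseteq\R^+$. There is no need to examine all sets $S$. First,
\begin{equation}\label{eq:inner}
\lambda\in\R^-\iff \text{every coordinate of $\ox^\emptyset(\lambda)$ is less than $1$}.
\end{equation}
Indeed, if $S$ violates the condition for $\R^-$, then $\ox^S(\lambda)$ is a fixed point of $\Psi^\emptyset_\lambda$. Conversely, if $S=\{k:\ox_k^\emptyset(\lambda)=1\}$ is non-empty, then $\lambda_k\ge F_k(\ox^\emptyset(\lambda))\ge F_k(\ox^S(\lambda))$ for all $k\in S$. Second, a user that satisfies the condition for $\R^+$ in $S$ also satisfies it in every subset of $S$ that contains it. So $\R^+$ can be tested by removing users one at a time, which takes at most $N$ fixed points.

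The contraction condition mentioned above is $\kappa<1$, where
\[
\kappa=\sum_i\frac{\alpha_i}{1-\alpha_i}+\max_i\frac{s_il_i^+}{p_i}.
\]

\begin{proposition}[Equality of the Regions]\label{prop:equal}
We have $\R^-=\R^+$ in each of the following cases.
\begin{enumerate}
\item[(i)] $N=2$. For positive rates, the common region is $\{\Gamma>0\}$, and it is the region of \cite[Theorem 3.1]{DP}.
\item[(ii)] $\kappa<1$. In this case, for all $S$, $\lambda$ and $h\ge0$,
\begin{equation}\label{eq:contr}
\|\ox^S(\lambda+hp)-\ux^S(\lambda-hp)\|\le\frac{2\sigma h}{(1-\kappa)\prod_j(1-p_j)}.
\end{equation}
\item[(iii)] All signals are negative and $\sigma+\delta<2$.
\item[(iv)] There are no signals. With $\tau_k=\lambda_k(1-\alpha_k)/\alpha_k$, the common region is given by
\begin{equation}\label{eq:aloha}
\lambda_k<\alpha_k\prod_{j\ne k}\max\Big\{1-\alpha_j,\ \frac{\tau_k}{\tau_k+\lambda_j^+}\Big\}\qquad\text{for all $k$ with $\lambda_k>0$.}
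\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $S=\{1\}$ the only fixed point is $(1,x_2)$, where $x_2=\min\{1,(\lambda_2+s_1l_1^+)^+/\mu_2(\one)\}$. For positive rates, \eqref{eq:flow} gives $\E B_2^S=x_2$, so $m_1(S)=F_1(1,x_2)$. The set $\{2\}$ is symmetric, and $m_k(\{1,2\})=F_k(\one)$. All three regions are therefore described by
\[
\lambda_1<F_1(1,x_2),\qquad \lambda_2<F_2(x_1,1),\qquad \lambda_k<F_k(\one)\ \text{ for some $k$}.
\]
The last inequality for $k=2$ implies the second, and for $k=1$ it implies the first. So the region is the union of $\{\lambda_1<F_1(1,x_2),\ \lambda_2<F_2(\one)\}$ and its mirror image. These are the sets $\R_1$ and $\R_2$ of \cite{DP}.

(ii) Let $x=\ux^S(\lambda-hp)$ and $y=\ox^S(\lambda+hp)$, so that $x\le y$. If $x_i<y_i$, then \eqref{eq:subsup} gives $F_i(y)-F_i(x)\le2hp_i$. If $x_i=y_i$, then $F_i(y)\le F_i(x)$. Hence $\sum_i(F_i(y)-F_i(x))\le2\sigma h$. On the other hand, since $a_i/(1-p_i)=\alpha_i/(1-\alpha_i)$,
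\[
\frac{\partial}{\partial z_j}\sum_iF_i(z)=s_jl_j^-+T_j(z)\Big(a_j-p_j\sum_{i\ne j}\frac{a_iz_i}{1-p_iz_i}\Big)\ge(1-\kappa)\,p_jT_j(z).
\]
Integrating from $x$ to $y$ gives \eqref{eq:contr}. Taking $h=0$ shows that the fixed points are unique.

Parts (iii) and (iv) are proved in Appendix \ref{app}.
\end{proof}

\section{The Comparison Inequality and Preliminary Analysis}\label{sec:prelim}
The error bounds need the following assumption, in which $K\ge1$ is any constant.

\medskip
\noindent\textbf{Assumption $\mathrm A(K)$.} \emph{The processes $A_1,\dots,A_N$ are mutually independent, $\sigma\le K$, and $s_ir_{ij}\le Kp_ip_j$ for all $i,j$.}
\medskip

The last condition says that triggered packets are spread among the users. It is void if all signals are negative. It holds when a triggered packet joins a uniformly chosen other user and all $p_j\ge1/(K(N-1))$.

In this section we assume $\mathrm A(K)$ and $\delta\le1/2$. The constants $C,C_0,C_1,\dots$ depend only on $K$, and $C$ may change from line to line. We fix $S$ and abbreviate
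\[
B=B^S,\qquad\Psi_h=\Psi^S_{\lambda+hp},\qquad\ox_h=\ox^S(\lambda+hp),\qquad\ux_h=\ux^S(\lambda+hp).
\]
Let $\mathcal C=\{c\in\mathbb R^N:0\le c\le p\}$. The vector $c^{(i)}$ with entries $s_jr_{ji}/(Kp_i)$ belongs to $\mathcal C$. From \eqref{eq:F},
\begin{equation}\label{eq:basic}
e^{-2K}p_i\le\mu_i(x)\le p_i,\qquad|T_i(x)-e^{-\ip px}|\le C\delta,\qquad\eta_i(x)=Kp_i\ip{c^{(i)}}x\le K^2p_i.
\end{equation}
Also $|\mu_i(y)-\mu_i(z)|+|\eta_i(y)-\eta_i(z)|\le2Kp_i\|y-z\|$. By \eqref{eq:Psi}, this gives
\begin{equation}\label{eq:shift}
\|y-z\|\le t\quad\Longrightarrow\quad\Psi_h(y)\le\Psi_{h+2Kt}(z).
\end{equation}

We measure how far $B$ lies above or below a vector $y\in[0,1]^N$ by
\[
\EE^\pm(y,t)=\sup_{c\in\mathcal C}\ \E\big(\pm\ip c{B-y}-t\big)^+ .
\]
For given $y$ and $t\ge\delta$, put $\xi_i^\pm(x)=(\pm\ip p{x-y}-2t)^++(\pm\ip{c^{(i)}}{x-y}-2t)^+$. Then $\E\xi_i^\pm(B)\le2\EE^\pm(y,2t)$, and \eqref{eq:basic} gives
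\begin{equation}\label{eq:disc}
\pm(\mu_i(y)-\mu_i(x))\le Cp_i(t+\xi_i^\pm(x)),\qquad\pm(\eta_i(x)-\eta_i(y))\le Cp_i(t+\xi^\pm_i(x)).
\end{equation}
The next lemma says that if $y$ is an approximate bound on $B$, then so is its image under a slightly perturbed fixed-point map. Let $g(t)=t\,e^{-t^2/(4K\delta)}$.

\begin{lemma}[Comparison Inequality]\label{lem:key}
There are $t_0\in(0,1/2]$, $C_0\ge1$ and $C_3>0$, depending only on $K$, such that for all $y\in[0,1]^N$ and $\sqrt\delta\le t\le t_0$,
\[
\EE^\pm\big(\Psi_{\pm C_3t}(y),t\big)\le C_0\big(\EE^\pm(y,2t)+g(t)\big).
\]
\end{lemma}

\begin{proof}
We treat the two signs together and call them the upper and the lower case. Fix $c\in\mathcal C$, and write $Q(n)=Q^S(n)$ and $B(n)=B(Q(n))$. Let $\F_n$ be generated by the \emph{entire} arrival process and the marks of the slots before $n$. The index $i$ ranges over the complement of $S$. A large constant $C_2$ is chosen in Step 3, and $t_0$ is chosen after it.

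\emph{Step 1: one slot of the network.} Define an increment $\Delta_i$ for slot $n$, and an index set $\mathcal K_i$, as follows.
\begin{itemize}
\item Upper case: $\Delta_i=I_i$ if $I_i\ge1$, and $\Delta_i=-D_i$ otherwise; $\mathcal K_i=\{0,1,2,\dots\}$.
\item Lower case, $\eta_i(y)\ge C_2tp_i$: $\Delta_i=-1$ if $D_i=1$, and $\Delta_i=\min(I_i,1)$ otherwise; $\mathcal K_i=\{0,1\}$.
\item Lower case, $\eta_i(y)<C_2tp_i$: $\Delta_i=-D_i$; $\mathcal K_i=\{0\}$.
\end{itemize}
In all cases, \eqref{eq:rec} gives
\begin{equation}\label{eq:onestep}
\pm Q_i(n+1)\le\pm\big((Q_i(n)+\Delta_i)^++A_i(n)\big).
\end{equation}
From now on $k$ ranges over $\mathcal K_i$. Let $E_{i,0}=\{\Delta_i=-1\}$, let $E_{i,k}=\{\Delta_i\ge k\}$ for $k\ge1$, and let $\pi_{i,k}=\Pp(E_{i,k}\mid\F_n)$. Given $\F_n$, the variable $I_i$ is a sum of independent indicators with total mean at most $K^2p_i$, and it is independent of the mark of user $i$. So the events $\{D_i=1,I_i\ge1\}$ and $\{I_i\ge2\}$ contribute only terms of order $p_i^2$:
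\begin{equation}\label{eq:pi}
|\pi_{i,0}-\mu_i(B(n))|\le Cp_i^2,\qquad|\pi_{i,1}-\eta_i(B(n))|\le Cp_i^2\quad(\text{if }1\in\mathcal K_i).
\end{equation}
Let $Z$ be the number of marks in slot $n$ that are not silent, so $\E e^{2Z}\le e^{7K}$. The event $E_{i,0}$ requires that user $i$ is not silent. For $k\ge1$, the event $E_{i,k}$ requires that some $k$ users trigger towards $i$. A union bound over these users gives $\E[\one_{E_{i,k}}e^{2Z}\mid\F_n]\le e^{7K}(e^2K^2p_i)^k$. Hence, for a suitable $C_1$ and all $k$,
\begin{equation}\label{eq:mom}
\E[\one_{E_{i,k}}e^{2Z}\mid\F_n]\le(C_1p_i)^{\max(k,1)}.
\end{equation}

\emph{Step 2: reference queues.} For $k\in\mathcal K_i$ put
\[
\tilde\pi_{i,0}=\mu_i(y)\mp C_2tp_i,\qquad\tilde\pi_{i,1}=\eta_i(y)\pm C_2tp_i,\qquad\tilde\pi_{i,k}=2(C_1p_i)^k\quad(k\ge2),
\]
and put $\tilde\pi_{i,k}=0$ for $k\notin\mathcal K_i$. Recall that $p_i\le\delta\le t$. If $C_2\ge2C_1^2$ and $t_0$ is small, then $\tilde\pi_{i,0}\ge e^{-2K}p_i/2$, and there is a variable $\tilde\Delta_i\in\{-1,0,1,\dots\}$ with $\Pp(\tilde\Delta_i=-1)=\tilde\pi_{i,0}$ and $\Pp(\tilde\Delta_i\ge k)=\tilde\pi_{i,k}$ for $k\ge1$. Consider the single queue
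\[
\tilde Q_i(n+1)=(\tilde Q_i(n)+\tilde\Delta_i(n))^++A_i(n),
\]
driven by independent copies of $\tilde\Delta_i$. For a horizon $m$ and $0\le n\le m$, let $f_i^m(n,q)$ be the probability, given the process $A_i$, that this queue is non-empty at time $m$ when it starts from $q$ at time $n$. This function is nondecreasing in $q$. We need two further properties.

First, the argument for \eqref{eq:flow} shows that $\E f_i^m(0,0)$ tends, as $m\to\infty$, to
\[
\tilde x_i=\min\{1,(\lambda_i+\E\tilde\Delta_i^+)/\tilde\pi_{i,0}\}.
\]
We have $|\E\tilde\Delta_i^+-\eta_i(y)|\le3C_2tp_i$. So with $C_3=4C_2$ and $z=\Psi_{\pm C_3t}(y)$,
\begin{equation}\label{eq:mean}
\pm(\tilde x_i-z_i)\le0.
\end{equation}

Second, couple two copies of the queue that start from $q$ and $q+1$. They differ by one until the first slot in which the smaller is empty and $\tilde\Delta_i=-1$, and then they merge. The expected number of slots before merging in which the smaller copy is empty is thus at most $1/\tilde\pi_{i,0}$. Hence, for every arrival sequence,
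\begin{equation}\label{eq:grad}
\sum_{m\ge n}\big(f_i^m(n,q+1)-f_i^m(n,q)\big)\le\frac1{\tilde\pi_{i,0}}\le\frac C{p_i}.
\end{equation}

\emph{Step 3: an exponential supermartingale.} Fix $m$ and let $V_n=\sum_ic_if_i^m(n,Q_i(n))$, so that $V_m=\sum_ic_iB_i(m)$. For $n<m$ define the nonnegative $\F_n$-measurable variables
\[
u_{i,k}=f_i^m\big(n+1,Q_i(n)+k+A_i(n)\big)-f_i^m\big(n+1,(Q_i(n)+k-1)^++A_i(n)\big),
\]
and put
\[
X=\sum_ic_i\Big(\sum_{k\ge1}u_{i,k}\one_{E_{i,k}}-u_{i,0}\one_{E_{i,0}}\Big),\qquad
\tilde X=\sum_ic_i\Big(\sum_{k\ge1}u_{i,k}\tilde\pi_{i,k}-u_{i,0}\tilde\pi_{i,0}\Big).
\]
Adding $f_i^m(n+1,Q_i(n)+A_i(n))$ to the $i$th bracket of $X$ gives $f_i^m(n+1,(Q_i(n)+\Delta_i)^++A_i(n))$. Adding it to the $i$th bracket of $\tilde X$ gives $f_i^m(n,Q_i(n))$. By \eqref{eq:onestep}, therefore,
\[
\pm(V_{n+1}-V_n)\le\pm(X-\tilde X).
\]

Each bracket of $X$ lies in $[-1,1]$, and at most $2Z$ of them are non-zero. Thus $|X|\le2\delta Z$. Let $\beta=t/(2\delta)$, so that $|\beta X|\le tZ$. From $e^v\le1+v+v^2e^{|v|}$ we get
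\[
e^{\pm\beta X}\le1\pm\beta X+\beta t|X|e^{2Z}.
\]
By \eqref{eq:mom}, the quantity $\beta^{-1}\log\E[e^{\pm\beta(X-\tilde X)}\mid\F_n]$ is then at most
\[
\sum_ic_i\Big(u_{i,0}\big[\pm(\tilde\pi_{i,0}-\pi_{i,0})+tC_1p_i\big]+\sum_{k\ge1}u_{i,k}\big[\pm(\pi_{i,k}-\tilde\pi_{i,k})+t(C_1p_i)^k\big]\Big).
\]
The square brackets with $k\ge2$ occur only in the upper case, and they are nonpositive by \eqref{eq:mom}. By \eqref{eq:disc} and \eqref{eq:pi}, those with $k\le1$ are at most $Cp_i\xi_i^\pm(B(n))+(C-C_2)tp_i$, where $C$ does not depend on $C_2$. Choose $C_2\ge C$. The last display is then bounded by
\[
R_{n,m}=C\sum_ic_ip_i\,\xi_i^\pm(B(n))\,(u_{i,0}+u_{i,1}).
\]
Consequently $Y=\pm(V_m-V_0)-\sum_{n<m}R_{n,m}$ satisfies $\E e^{\beta Y}\le1$. Since $\delta/t\le t$,
\begin{equation}\label{eq:Y}
\E(Y-t/2)^+\le\beta^{-1}e^{-\beta t/2}\le2g(t).
\end{equation}

\emph{Step 4: conclusion.} The sources are independent, so $V_0$ is a sum of independent variables with values in $[0,c_i]$. Also $\sum_ic_i^2\le K\delta$. Hoeffding's inequality \cite{Ho} gives $\Pp(\pm(V_0-\E V_0)>v)\le e^{-2v^2/(K\delta)}$, and hence
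\begin{equation}\label{eq:V0}
\E\big(\pm(V_0-\E V_0)-t/2\big)^+\le Kg(t).
\end{equation}
The vectors $B(m)$ and $z$ agree on $S$. So \eqref{eq:mean}, \eqref{eq:Y} and \eqref{eq:V0} give, as $m\to\infty$,
\[
\E\big(\pm\ip c{B(m)-z}-t\big)^+\le(K+2)g(t)+\sum_{n<m}\E R_{n,m}+o(1).
\]
By \eqref{eq:grad}, $\sum_{m>n}R_{n,m}\le C\sum_ic_i\xi_i^\pm(B(n))$ for every $n$. Average the last display over $m=1,\dots,M$, exchange the two sums, and let $M\to\infty$. Since $B(n)$ converges in law to $B$,
\[
\E\big(\pm\ip c{B-z}-t\big)^+\le(K+2)g(t)+C\sum_ic_i\,\E\xi_i^\pm(B)\le C_0\big(g(t)+\EE^\pm(y,2t)\big).\qedhere
\]
\end{proof}

We now iterate the lemma until the iterates almost stop moving. Let $C_4=C_3+2K$ and
\[
H^+(t)=\EE^+(\ox_{C_4t},t),\qquad H^-(t)=\EE^-(\ux_{-C_4t},t).
\]

\begin{lemma}\label{lem:iter}
For $\sqrt\delta\le t\le t_0$ we have $H^\pm(t)\le C^{1/t}g(t)$. If $\|\ox_h-\ux_{-h}\|\le Lh$ for all $h\ge0$, then $H^\pm(t)\le C'g(t)$ in the same range, where $C'$ depends only on $K$ and $L$.
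\end{lemma}

\begin{proof}
We treat $H^+$; for $H^-$, reverse all inequalities between vectors and start from $\mathbf 0$ instead of $\one$. Take $y_0\ge\ox_0$ with $\Psi_{C_3t}(y_0)\le y_0$, and let $y_{j+1}=\Psi_{C_3t}(y_j)$. These vectors decrease and stay above $\ox_0$. So $\|y_j-y_{j+1}\|\le t$ for some $j\le\|y_0-\ox_0\|/t$. By \eqref{eq:shift}, $y_{j+1}\le\Psi_{C_4t}(y_{j+1})$, and hence $y_{j+1}\le\ox_{C_4t}$. The function $\EE^+$ is nonincreasing in both arguments, so $j+1$ applications of Lemma \ref{lem:key} give
\begin{equation}\label{eq:iter}
H^+(t)\le(2C_0)^{1+\|y_0-\ox_0\|/t}\big(\EE^+(y_0,2t)+g(t)\big).
\end{equation}
The choice $y_0=\one$ has $\EE^+(y_0,2t)=0$ and proves the first claim.

For the second claim take $y_0=\ox_{2C_4t}$. Then \eqref{eq:iter} becomes
\[
H^+(t)\le C_L\big(H^+(2t)+g(t)\big),\qquad C_L=(2C_0)^{1+2LC_4}.
\]
Apply this repeatedly until $2^jt\in(t_0/2,t_0]$, where the first claim gives $H^+(2^jt)\le Cg(2^jt)$. We obtain $H^+(t)\le C\sum_{j\ge0}C_L^{j+1}g(2^jt)$. Since $t^2\ge\delta$, we have $g(2^jt)\le2^je^{-(4^j-1)/(4K)}g(t)$, and the claim follows.
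\end{proof}

\section{The General System: Error Analysis}\label{sec:main}

\begin{theorem}[Stability Region]\label{thm:main}
For every $K\ge1$ there is a constant $C(K)$ with the following property. For every $N$ and every network satisfying $\mathrm A(K)$, with $\varepsilon=C(K)\,\delta^{1/3}$,
\begin{equation}\label{eq:main}
\lambda+\varepsilon p\in\R^-\ \Longrightarrow\ \text{stable},\qquad\qquad\lambda-\varepsilon p\notin\R^+\ \Longrightarrow\ \text{unstable}.
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:exact} and the definition of the regions, it suffices to show that for all $S$ and all $k\in S$,
\begin{equation}\label{eq:mk}
F_k(\ox_\varepsilon)-\tfrac12\varepsilon p_k\le m_k(S)\le F_k(\ux_{-\varepsilon})+\tfrac12\varepsilon p_k.
\end{equation}
Since $-K^2p_k\le F_k\le p_k$, this is trivial for $\varepsilon\ge2(K^2+1)$. By enlarging $C(K)$, we may therefore assume that $\delta$ is below any threshold that depends only on $K$.

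Let $t=C_5\delta^{1/3}$, with $C_5\ge1$ so large that the first bound of Lemma \ref{lem:iter} gives $H^\pm(t)\le t$. This is possible because $t^2/\delta=C_5^3/t$. For small $\delta$ we have $\sqrt\delta\le t\le t_0$, so the lemma applies. For $k\in S$ we have $F_k(B)=\mu_k(B)-\eta_k(B)$. Take expectations in \eqref{eq:disc} with $x=B$, and with $y=\ox_{C_4t}$ or $y=\ux_{-C_4t}$. This gives
\[
F_k(\ox_{C_4t})-Ctp_k\le m_k(S)\le F_k(\ux_{-C_4t})+Ctp_k.
\]
By monotonicity, \eqref{eq:mk} holds when $\varepsilon$ is a large enough multiple of $t$.
\end{proof}

When the fixed points respond to the rates in a Lipschitz way, the fluctuations of $\ip cB$ are of order $\sqrt\delta$. They enter the service rates only at second order, which gives a smaller error.

\begin{theorem}[Error of Optimal Order]\label{thm:sharp}
Assume $\mathrm A(K)$, and suppose that
\begin{equation}\label{eq:lip}
\|\ox^S(\lambda+hp)-\ux^S(\lambda-hp)\|\le Lh\qquad\text{for all $S\ne\emptyset$ and $h\ge0$.}
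\end{equation}
Then \eqref{eq:main} holds with $\varepsilon=C(K,L)\,\delta$. In particular, if $\mathrm A(K)$ holds and $\kappa\le\kappa_0<1$, then $\R^-=\R^+$ and \eqref{eq:main} holds for every $\lambda$ with $\varepsilon=C(K,\kappa_0)\,\delta$.
\end{theorem}

\begin{proof}
Constants may now depend on $L$. As before, we may assume $\sqrt\delta\le t_0$. The last statement then follows from the first, since \eqref{eq:contr} gives \eqref{eq:lip} with $L=2Ke^{2K}/(1-\kappa_0)$.

Fix $S\neq\emptyset$ and let $x^*=\ox_0=\ux_0$. By \eqref{eq:lip}, Lemma \ref{lem:iter} and Markov's inequality, for $c\in\mathcal C$ and $\sqrt\delta\le t\le t_0$,
\[
\Pp\big(|\ip c{B-x^*}|>(LC_4+2)t\big)\le\frac{H^+(t)+H^-(t)}t\le Ce^{-t^2/(4K\delta)}.
\]
Since $|\ip c{B-x^*}|\le K$, integration gives
\begin{equation}\label{eq:var}
\Var\ip cB\le C\delta\qquad\text{for all }c\in\mathcal C.
\end{equation}

Let $x=\E B$, $W=\ip pB$ and $d_i=\E F_i(B)-F_i(x)$. Taylor's formula and \eqref{eq:var} give $\E e^{-W}=e^{-\ip px}+O(\delta)$. With \eqref{eq:basic}, we get
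\begin{equation}\label{eq:d}
d_i=a_i\big(\E[B_iT_i(B)]-x_iT_i(x)\big)=a_i\Cov(B_i,e^{-W})+O(\delta p_i).
\end{equation}
Split the users according to the sign of this covariance. On each group, the sum of $a_i\Cov(B_i,e^{-W})$ equals $\Cov(\ip cB,e^{-W})$ for some $c\in\mathcal C$. Since $\Var e^{-W}\le\Var W$, the Cauchy--Schwarz inequality and \eqref{eq:var} give $\sum_i|d_i|\le C\delta$.

By \eqref{eq:flow}, for $i\notin S$ we have $F_i(x)\le\lambda_i-d_i$, with equality if $x_i<1$. By \eqref{eq:subsup}, $x$ is a fixed point of $\Psi^S_{\lambda-d}$. Hence $z=\Psi_0(x)$ satisfies
\[
\|z-x\|\le\sum_i\frac{p_i|d_i|}{\mu_i(x)}\le C\delta.
\]
Now \eqref{eq:shift} gives $\Psi_{-C\delta}(z)\le z\le\Psi_{C\delta}(z)$, so $\ux_{-C\delta}\le z\le\ox_{C\delta}$. By \eqref{eq:lip}, $\|z-x^*\|\le C\delta$, and thus $\|x-x^*\|\le C\delta$.

For $k\in S$ the covariance in \eqref{eq:d} vanishes. Therefore
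\[
|m_k(S)-F_k(x^*)|\le|d_k|+2Kp_k\|x-x^*\|\le C\delta p_k.
\]
Since $F_k(\ox_\varepsilon)\le F_k(x^*)\le F_k(\ux_{-\varepsilon})$, this proves \eqref{eq:mk} with $\varepsilon=2C\delta$.
\end{proof}

Combining these theorems with Proposition \ref{prop:equal}(iv) gives the following statement for the classical system.

\begin{corollary}[Slotted ALOHA]\label{cor:aloha}
Suppose that there are no signals, that the sources are independent, and that $\sum_i\alpha_i\le K$. Let $\varepsilon=C(K)(\max_i\alpha_i)^{1/3}$. The network is stable if $\lambda+\varepsilon\alpha$ satisfies \eqref{eq:aloha}, and unstable if $\lambda-\varepsilon\alpha$ does not. If $\sum_i\alpha_i/(1-\alpha_i)\le\kappa_0<1$, one may take $\varepsilon=C(\kappa_0)\max_i\alpha_i$.
\end{corollary}

\begin{remark}
If $\sum_i\alpha_i\le1$, only the inequality in \eqref{eq:aloha} with the largest $\tau_k$ matters (see Appendix \ref{app}). The region is then the one computed in \cite[Remark 1]{BMP}.
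\end{remark}

\section{The Symmetrical System: Sharpness of the Results}\label{sec:sym}
We now consider $N$ identical users together with one tagged user, numbered $0$. Part (a) below shows that the error in Theorem \ref{thm:sharp} cannot be $o(\delta)$. Parts (b) and (c) show that neither region can be used on both sides of \eqref{eq:main}, even in the limit $\delta\to0$.

\begin{theorem}[Sharpness]\label{thm:examples}
There are $K\ge1$ and $c>0$ such that, for all large $N$, each of the following occurs for some network with $N+1$ users that satisfies $\mathrm A(K)$ and has $\delta\le K/N$.
\begin{enumerate}
\item[(a)] There are no signals, $\kappa\le2/3$ and $\lambda+c\delta p\in\R^-$, but the network is unstable.
\item[(b)] The signals are negative, the arrivals are Bernoulli and $\lambda-cp\notin\R^-$, but the network is stable.
\item[(c)] The signals are negative, the arrivals are Bernoulli and $\lambda+cp\in\R^+$, but the network is unstable.
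\end{enumerate}
\end{theorem}

\begin{proof}
In all three examples there are no triggers, $s_0=0$, and every $p_i$ equals $\rho=\theta/N$ for a constant $\theta$. Also $\lambda_i+c\rho<\mu_i(\one)$ for $i\ge1$ when $c$ is small. So every set containing a user $i\ge1$ passes the tests in Theorem \ref{thm:exact} and in the definition of the regions, and only $S=\{0\}$ matters. Let $J$ be the number of non-empty users among $1,\dots,N$ in $\widehat Q^{\{0\}}$. Then $m_0(\{0\})=\rho\,\E(1-\rho)^J$. Neither this quantity nor the fixed points for $S=\{0\}$ depend on $\lambda_0$, which we choose last. User $0$ has Bernoulli arrivals.

\medskip
(a) Let $\theta=1/2$, so that $\kappa\to1/2$. Let $b=\rho(1-\rho)^{N+1}$ and $\varphi=0.8e^{0.1}<1$. Each source $i\ge1$ is on or off. In each slot it redraws its state with probability $\omega$, choosing on with probability $\varphi$. While on, it emits a packet with probability $b$. Thus $\lambda_i=\varphi b$.

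Each queue is dominated by a stable queue with arrival probability $b$ and service probability $\rho(1-\rho)^N$. So, for fixed $N$, the stationary laws of the sources and queues are tight as $\omega\to0$, and every limit point is invariant for the chain with $\omega=0$. Under such a limit, the number $O$ of sources that are on is binomial with parameters $N$ and $\varphi$. Flow balance given the source states yields $\E[J\rho(1-\rho)^J\mid O]=bO$.

Put $y=(1-\rho)^J\in[1/2,1]$, $\chi(y)=-y\log y$ and $\gamma=-(1-\rho)^{N+1}\log(1-\rho)$. The balance equation reads $\E[\chi(y)\mid O]=\gamma O$. The inverse $\psi$ of $\chi$ on $[1/2,1]$ is smooth, with $\psi''<0$. By Jensen's inequality,
\[
\limsup_{\omega\to0}\E y\le\E\psi(\gamma O).
\]

The unique fixed point for $S=\{0\}$ has the form $x^*=(1,x,\dots,x)$ with $F_i(x^*)=\varphi b$ for $i\ge1$. By the choice of $\varphi$, $x\to0.8$ as $N\to\infty$. Let $J^*$ be binomial with parameters $N$ and $x$, and let $y^*=(1-\rho)^{J^*}$. Since $F$ is affine in each coordinate, $F_0(x^*)=\rho\,\E y^*$ and $\E\chi(y^*)=\gamma N\varphi$. So $\chi(y^*)$ and $\gamma O$ have the same mean. Their third absolute central moments are $O(N^{-3/2})$, and
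\[
N\Var(\gamma O)\to\frac{\varphi(1-\varphi)}{4e}>0.009,\qquad N\Var\chi(y^*)\to(0.6e^{-0.4})^2\cdot0.04<0.007.
\]
Taylor's formula gives $\E\psi(\gamma O)\le\E\psi(\chi(y^*))-3c_1/N=\E y^*-3c_1/N$ for some $c_1>0$ and all large $N$. Choose $\omega>0$ so small that $\E y\le\E y^*-2c_1/N$, and let $\lambda_0=\rho(\E y^*-c_1/N)$. The network is unstable by Theorem \ref{thm:exact}. By \eqref{eq:contr}, $F_0(\ox^{\{0\}}(\lambda+hp))\ge F_0(x^*)-Lh\rho$ for an absolute constant $L$. So $\lambda+hp\in\R^-$ whenever $0\le h<c_1/((L+1)N)$, which proves (a).

\medskip
In (b) and (c) we take $\lambda_i=\Lambda/N$ and $s_i=2\Lambda/N$ for $i\ge1$. At the point $x=(1,G/\theta,\dots,G/\theta)$,
\begin{equation}\label{eq:limF}
NF_i(x)\to G\Big(\frac{2\Lambda}\theta+\Big(1-\frac{2\Lambda}\theta\Big)e^{-G}\Big)\qquad(i\ge1).
\end{equation}

(b) Let $\theta=240$, $\Lambda=e^{-60}$ and $\lambda_0=\rho e^{-40}$. At $G=80$ the limit in \eqref{eq:limF} is less than $0.7\Lambda$. For small $c$, \eqref{eq:subsup} then shows that all coordinates of $\ox^{\{0\}}(\lambda-cp)$ are at least $1/3$. At this fixed point $F_0\le\rho e^{-80}$, so $\lambda-cp\notin\R^-$. To prove stability it suffices to show that $\Pp(J\le N/8)\to1$, since then $m_0(\{0\})\ge\rho(e^{-30}-o(1))$.

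First start users $1,\dots,N$ empty. While at most $N/8$ of them are non-empty, each non-empty one succeeds with probability at least $e^{-30}/N$, and these events are disjoint. We can therefore couple the network with an i.i.d.\ sequence of tokens, independent of the arrivals, as follows. Each slot has at most one token, which goes to user $i\geq1$ with probability $e^{-30}/N$. While at most $N/8$ of these users are non-empty, a token for a non-empty user implies that it succeeds.

Up to and including the first time that more than $N/8$ of them are non-empty, their queues are dominated by the queues served only by tokens. Each token queue is non-empty with probability at most $\Lambda e^{30}=e^{-30}$. We use two facts from \cite{JP}: a union of independent multinomial vectors is negatively associated, and nonnegative nonincreasing functions of disjoint parts of a negatively associated family satisfy $\E\prod f_i\le\prod\E f_i$. Apply them to the tokens, conditionally on the independent arrival processes. It follows that any $j$ given token queues are all non-empty with probability at most $e^{-30j}$. So the probability of exceeding $N/8$ within $12^N$ slots is at most $12^N2^Ne^{-30N/8}$, which tends to $0$.

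It remains to show that, with probability tending to $1$, the stationary queues $1,\dots,N$ were simultaneously empty during the last $12^N$ slots. On that event they agree with the queues started empty $12^N$ slots ago. They are dominated by the independent stationary queues served only by their own signals. Each of the latter is empty with probability $1/2$ and has mean length at most $1$, so its mean time to empty is at most $N/\Lambda$. Divide the $12^N$ slots into $3^N$ blocks of length $4^N$. With probability $1-O(N^2(3/4)^N)$, every dominating queue empties in every block. In that case, the state at the end of each block equals the state obtained by starting empty at its beginning. The states so obtained are independent across blocks, and each is zero with probability at least $2^{-N}$. Since $(1-2^{-N})^{3^N}\to0$, this proves (b).

\medskip
(c) Let $\theta=3000$, $\Lambda=1/4$ and $\lambda_0=\rho e^{-2}$. At $G=1$ the limit in \eqref{eq:limF} is at least $1/e>\Lambda$. For small $c$, \eqref{eq:subsup} gives $\ux_i^{\{0\}}(\lambda+cp)\le1/\theta$ for $i\ge1$. At this fixed point $F_0\ge\rho(1-1/N)^N$, so $\lambda+cp\in\R^+$. To prove instability it suffices to show that $\Pp(J\le N/200)\to0$, since then $m_0(\{0\})\le\rho(e^{-15}+o(1))$.

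Let $w_j=\min\{4^j,2^{N/200-j}\}$ and $v(j)=\sum_{i=0}^{j-1}w_i$. We bound the drift of $v(J)$ in any state with $J=j$. One of the users $1,\dots,N$ succeeds with probability at most $\rho je^{-\rho j}$. This is at most $1/e$, and at most $5e^{-5}$ if $j\ge N/600$. At least $k$ deletions occur with probability at most $(j/(2N))^k/k!$, and a deletion excludes a success. We always have $w_{j-k}\le2^kw_j$, and $w_{j-1}=w_j/4$ for $1\le j\le N/600$. So the expected decrease of $v(J)$ is at most
\[
w_j\Big(\max\Big\{\frac1{4e},10e^{-5}\Big\}+e^{j/N}-1\Big).
\]
This is at most $0.103w_j$ for $j\le N/100$, and at most $2w_j$ for all $j$.

On the other hand, $J$ increases if no packet leaves these users and an empty one receives a packet. For $j\le N/100$ this has probability at least $(1-1/e-0.005)(1-e^{-0.99/4})>0.137$. Hence the drift is at least $0.03w_j$ for $j\le N/100$. Now $w_j\ge1$ for $j\le N/200$, and $w_j\le2^{-N/200}$ for $j>N/100$. The stationary mean of the drift is zero, so $0.03\,\Pp(J\le N/200)\le2\cdot2^{-N/200}$.
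\end{proof}

\section{Conclusions and Future Directions}\label{sec:con}
The two-user region of \cite{DP} extends to a pair of explicit regions for $N$ users. For independent sources, bounded total activity and spread routing, they bound the stability region up to an error that vanishes with $\delta$, uniformly in $N$ and in the sources. In the cases of Proposition \ref{prop:equal}, the stability region is therefore asymptotically determined by the arrival rates.

Several questions remain open. We have not optimized the constants, and we do not know the best exponent in Theorem \ref{thm:main}. Between $\R^-$ and $\R^+$ we have only the implicit criterion of Theorem \ref{thm:exact}, and both outcomes occur there. Concentrated routing, such as triggers along a ring, is also covered only by that criterion.

\appendix
\section{Equality of the regions without triggers}\label{app}
We prove parts (iii) and (iv) of Proposition \ref{prop:equal}. Let $\lambda\notin\R^-$, $x=\ox^\emptyset(\lambda)$ and $S=\{k:x_k=1\}$. By \eqref{eq:inner} and \eqref{eq:subsup}, $S\ne\emptyset$ and $F_k(x)\le\lambda_k$ on $S$. The vector $x$ is a fixed point of $\Psi^S_\lambda$. We show that it is the least one, which gives $\lambda\notin\R^+$.

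Let $U=\{i\notin S:\lambda_i>0\}$. Every fixed point vanishes outside $S\cup U$, so we may assume $U\ne\emptyset$. Put $w(z)=-\sum_i\log(1-p_iz_i)$ and $w^*=w(x)$. For $i\in U$ let $\beta_i=s_i/p_i$, and let $q_i(w)\in(0,1)$ be the solution of
\[
\lambda_i=\beta_iq+(1-\beta_i)e^{-w}\frac q{1-q}.
\]
The right-hand side equals $F_i(z)$ when $q=p_iz_i$ and $w=w(z)$. The function $q_i$ is strictly increasing. Define
\[
\Phi(w)=-\sum_{k\in S}\log(1-p_k)-\sum_{i\in U}\log(1-q_i(w)).
\]
A fixed point $z\le x$ of $\Psi^S_\lambda$ has $p_iz_i=q_i(w(z))$ on $U$, so $\Phi(w(z))=w(z)$. It is therefore enough to prove that $\Phi(w)>w$ for $w<w^*$.

We first show that $\Phi'(w^*)\le1$. Otherwise $\Phi(w)>w$ for $w$ slightly above $w^*$. Let $z_i=q_i(w)/p_i\in(x_i,1)$ on $U$, and $z_i=x_i$ elsewhere. Then $w(z)=\Phi(w)>w$, so $F_i(z)\le\lambda_i$ on $U$. Also $F_k(z)\le F_k(x)\le\lambda_k$ on $S$. Hence $z\le\Psi_\lambda^\emptyset(z)$, which contradicts the maximality of $x$.

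Next put
\[
u_i=\frac{(1-\beta_i)e^{-w}}{(1-\beta_i)e^{-w}+\beta_i(1-q_i)^2},\qquad v_i=q_iu_i.
\]
Differentiation gives $q_i'=q_i(1-q_i)u_i$ and $u_i'=u_i(1-u_i)(2v_i-1)$. Hence, with sums over $U$,
\[
\Phi'=\sum v_i,\qquad\Phi''=\sum v_i(1-v_i)(2u_i-1).
\]
We claim that $\Phi''(w)>0$ whenever $w\le w^*$ and $\Phi'(w)=1$. In case (iv) this is clear, because $u_i=1$. In case (iii) we have $v_i\le q_i\le p_i$, so $\sum v_i^2\le\delta$. Let $P=\sum v_i(1-v_i)=1-\sum v_i^2>0$. Since $\sigma+\delta<2$,
\[
\sum\frac{v_i(1-v_i)}{u_i}=\sum q_i(1-v_i)\le\sigma-\sum v_i^2<2P.
\]
The Cauchy--Schwarz inequality now gives $\sum v_i(1-v_i)u_i>P^2/(2P)=P/2$, which proves the claim. So on $(-\infty,w^*]$ the function $\Phi'$ can meet the level $1$ only by crossing it strictly upwards. As $\Phi'(w^*)\le1$, we get $\Phi'<1$ on $(-\infty,w^*)$, and thus $\Phi(w)>w$ there. This proves $\R^-=\R^+$ in both cases.

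It remains to derive \eqref{eq:aloha}. Without signals, users with $\lambda_j\le0$ may be ignored. For $t>0$ let
\[
\Pi(t)=\prod_j\max\Big\{1-\alpha_j,\frac t{t+\lambda_j}\Big\}.
\]
The fixed points of $\Psi^\emptyset_\lambda$ correspond to the roots of $\Pi(t)=t$, through $\alpha_jx_j=\min\{\alpha_j,\lambda_j/(t+\lambda_j)\}$. Here $x_k=1$ if and only if $t\le\tau_k$. The function $\Pi$ is a positive constant on $(0,\min_k\tau_k]$. So by \eqref{eq:inner}, $\lambda\in\R^-$ if and only if $\Pi(t)>t$ on $(0,\max_k\tau_k]$. Between consecutive values $\tau_k$, the function $\log(\Pi(t)/t)$ is concave in $\log t$. It is therefore necessary and sufficient that $\Pi(\tau_k)>\tau_k$ for all $k$, which is \eqref{eq:aloha}. Finally, $d\log\Pi/d\log t\le\sum_j\alpha_j$. If this sum is at most $1$, then $\Pi(t)/t$ is nonincreasing, and only the largest $\tau_k$ matters.

\end{document}
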